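# Computational Limits of Low-Rank Adaptation (LoRA) Are Set by Precision, Not by Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute LoRA gradients of an attention head on $L$ tokens, with no norm restriction on inputs, pretrained weights or adapters. We measure the task by the number $b$ of bits to which attention scores are resolved, relative to the query and key norms.

- For every $b$, we compute the gradients in time $L^{2-1/\mathrm{poly}(b)}$, up to factors polynomial in the dimension and the encoding length. This is truly subquadratic at every fixed precision and every temperature.
- With exact scores, the same method takes time $L^{2-1/\mathrm{poly}(\log\log L)}$ when the dimension and the encoding length are polylogarithmic.
- Under the Orthogonal Vectors Hypothesis, the saving in the exponent must vanish as $b\to\infty$.

Both algorithms rest on a deterministic method for counting small integer inner products of $n$ vectors in dimension $c\log n$, in time $n^{2-1/\mathrm{polylog}(c)}$. It also improves the saving for offline Hamming nearest neighbors from $1/\widetilde O(\sqrt c)$ to $1/\mathrm{polylog}(c)$, and for their $(1+\varepsilon)$-approximation from about $\varepsilon^{1/3}$ to $1/\mathrm{polylog}(1/\varepsilon)$.

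## 1 Introduction

LoRA (Hu et al., 2021) reduces the number of trained parameters of a transformer, but each gradient step still involves all $L^2$ pairs of tokens. Hu, Su, Kuo, Song and Liu (2025) ask when this cost can be avoided. Building on Alman and Song (2023; 2024), they answer with a norm threshold in dimension $O(\log L)$. They give an almost linear algorithm when certain entries are $o(\sqrt{\log L})$. For larger entries they give a quadratic lower bound under the Strong Exponential Time Hypothesis (SETH).

This leaves no algorithm above the threshold, where attention can be sharply concentrated. Moreover, refutations of SETH have since been announced (OpenAI, 2026; see Aggarwal, 2026). We revisit the problem, starting from an observation:

> Implementations do not use exact scores. Rounding a query $Q_i$ and a key $K_j$ to about $b$ significant bits can already move their score by $2^{-b}\|Q_i\|\|K_j\|$.

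We therefore make score precision a parameter of the problem.

**Definition 1.1 (LoRA Loss with Perturbed Scores).** Let $X^{(Q)},X^{(K)},X^{(V)},Y\in\mathbb R^{L\times d}$. For $\mu=Q,K,V$, let $W_\mu=W_\mu^\star+\frac\alpha rB_\mu A_\mu$, where $B_\mu\in\mathbb R^{d\times r}$, $A_\mu\in\mathbb R^{r\times d}$ and $r\le d$. Put $Q=\beta X^{(Q)}W_Q$, $K=X^{(K)}W_K$ and $V=X^{(V)}W_V$. For a fixed matrix $\Delta\in\mathbb R^{L\times L}$, define
$$P_\Delta=\mathrm{Softmax}(QK^\top+\Delta),\qquad \mathcal L_\Delta=\tfrac12\|P_\Delta V-Y\|_F^2 .$$

**Problem 1 ($\mathsf{ALoRAGC}_b$).** The input consists of $w$-bit numbers. Output six matrices that are entrywise within $2^{-w}$ of $\partial\mathcal L_\Delta/\partial A_\mu$ and $\partial\mathcal L_\Delta/\partial B_\mu$, for one common $\Delta$ satisfying
$$|\Delta_{ij}|\le 2^{-b}\|Q_i\|\|K_j\|\quad\text{for all }i,j .$$

For finite $b$ this is a normwise backward-error guarantee on the scores. The case $b=\infty$ forces $\Delta=0$ and is the problem of Hu et al. (2025).

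**Question 1.** Without norm bounds, which precisions allow truly subquadratic LoRA gradients, and how fast does the saving decay with $b$?

**Question 2.** How much can be saved when the scores must be exact?

**Contributions.**

- **Fast Algorithms Without Norm Bounds.**

  **Theorem 1.1 (Informal Version of Theorems 3.2 and 4.1).** Up to a factor $\mathrm{poly}(d,w)$, the problem $\mathsf{ALoRAGC}_b$ can be solved in time $L^{2-1/\mathrm{poly}(b)}$, and $\mathsf{ALoRAGC}_\infty$ in time $L^{2-1/\mathrm{polylog}(dw)}$.

  The polynomial dependence on $b$ is the main point. The probabilistic polynomials of Alman and Williams (2015) and Alman, Chan and Williams (2016) lead to a saving of only $2^{-\Theta(b)}$. Our counting theorem (Theorem 3.1) improves this dependence exponentially, also for the nearest neighbor problems of those papers.

- **Precision-Based Phase Transition.**

  **Theorem 1.2 (Informal Version of Theorem 5.1).** Under the Orthogonal Vectors Hypothesis, no single exponent below $2$ works for all constant $b$, even at rank $r=1$.

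**Organization.** Section 2 gives preliminaries. Section 3 treats finite $b$ and develops the counting algorithm. Section 4 treats exact scores. Section 5 gives the lower bound, and Section 6 concludes. Related works and detailed proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. The indicator of a statement is $\mathbb 1[\cdot]$, and the indicator vector of a set $S$ is $\mathbf 1_S$. Logarithms are binary. A parameter is *large* if it exceeds a suitable absolute constant. The notation $\widetilde O$ hides polylogarithmic factors.

## 2 Preliminaries and Problem Setup

**Model.** We use a word RAM with logarithmic word size. A *$w$-bit number* is a multiple of $2^{-w}$ of absolute value at most $2^w$. All inputs, including $\beta$ and $\alpha/r$, have this form, and $w\ge\max\{4,\log(Ld)\}$. Our randomized algorithms succeed with probability at least $1-1/L$.

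**From Gradients to Attention.** As observed by Gupta et al. (2025), gradients reduce to products with the attention matrix.

**Lemma 2.1.** The output of Problem 1 can be computed in time $L\cdot\mathrm{poly}(d,w)$ from $2^{-O(w)}$-approximations of $P_\Delta v$. This requires $O(d^2)$ explicit vectors $v$ with $O(w)$-bit entries.

*Proof.* See Appendix B.1. ∎

**Two Standard Tools.**

**Lemma 2.2 (Designs; Nisan and Wigderson, 1994).** Let $m\ge2$ and let $u\in[4m^2,8m^2]$ be prime. There are $2^m$ subsets of $[u^2]$, each of size $u$, any two of which share fewer than $m$ elements.

*Proof.* Take graphs of polynomials of degree less than $m$ over $\mathbb F_u$. ∎

**Lemma 2.3 (Modulus Amplification; Beigel and Tarui, 1994).** Let $\Pi_e(z)=z^e\sum_{j<e}\binom{e+j-1}{j}(1-z)^j$, which has degree $2e-1$. If $z\equiv a\pmod p$ with $a\in\{0,1\}$, then $\Pi_e(z)\equiv a\pmod{p^e}$.

*Proof.* The case $a=0$ is clear. The sum is the expansion of $z^{-e}$ modulo $(1-z)^e$, which gives the case $a=1$. ∎

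## 3 Special Case: LoRA Gradients at $b$-Bit Score Precision

A random projection followed by rounding turns queries and keys into short integer vectors $x_i,y_j$. It then suffices to know, for each query, the total value of the keys at each possible inner product.

**Theorem 3.1 (Inner Product Histograms).** Let $c\ge2$ and $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb Z^d$. Suppose that $d$, all entries and all inner products $\langle x_i,y_j\rangle$ are at most $c\log n$ in absolute value. Given $w$-bit weights $v_j$, the sums
$$\sum_{j}\mathbb 1[\langle x_i,y_j\rangle=s]\,v_j\qquad(i\in[n],\ |s|\le c\log n)$$
can all be computed deterministically in time $n^{2-1/\log^{O(1)}(2c)}\,\mathrm{poly}(c,w,\log n)$.

**Overview of Our Proof Strategy.** We test $\langle x_i,y_j\rangle=0$ modulo $O(\log c)$ small primes. Each test is a low-rank matrix, but over its own ring, so the tests cannot be multiplied directly. We lift each one to a real matrix with small entries and usable structure. We then multiply the lifts.

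- **Step 1.** Apply an entrywise product of $k$ matrices to vectors quickly, when each factor ignores one part of the index (Lemmas 3.1 and 3.2).
- **Step 2.** Write a low-rank matrix as a sum of very few terms of this kind (Lemma 3.3).
- **Step 3.** Combine these to multiply tests with different moduli (Lemmas 3.4 and 3.5).

Each step loses only a factor $\mathrm{poly}(k)$ in the saving. In Lemmas 3.1–3.4, all index sets have size $n^{O(1)}$ and all numbers have $(\log n)^{O(1)}$ bits. We have not optimized the numerical exponents.

**Step 1.** We begin with one matrix and many vectors.

**Lemma 3.1 (Tall Products).** Let $\lambda$ be a large integer and $\ell\ge\lambda^4$. One $2^\ell\times2^\ell$ integer matrix can be applied to $N\ge2^{\lambda^9\ell}$ integer vectors in time $\widetilde O(N2^{(1+1/\lambda)\ell})$.

*Proof.* See Appendix B.2. ∎

**Lemma 3.2 (Products of $k$ Factors).** Let $k$ be a large power of two and $\ell\ge k^9$. Let $Z=Z_0\times\dots\times Z_k$, where each $|Z_t|$ is a power of two and at least $2^{k^{26}\ell}$. For $t\in[k]$ and $z\in Z$, let $f_t(z)$ be a $2^\ell\times2^\ell$ integer matrix that does not depend on $z_t$. Suppose each entry can be read in time $\widetilde O(1)$. Given integer vectors $v(z)$, all the vectors
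$$\big(f_1(z)\odot\dots\odot f_k(z)\big)\,v(z),\qquad z\in Z,$$
can be computed in time $\widetilde O(|Z|\,2^{(1+1/k)\ell})$.

*Proof Sketch.* We superpose many instances, after permuting the index of each in a different way. The superposition splits into two problems with $k/2$ factors. In the unwanted cross terms, the permutations make the factors merge in pairs. These terms form a third problem with $k/2$ factors. See Appendix B.3. ∎

**Step 2.** Next we decompose a low-rank matrix into far fewer terms than its rank.

**Lemma 3.3 (Few-Term Decomposition).** Let $\lambda$ be a large power of two and $\ell\ge\lambda^4$. Let $N=2^e+1$, where $e\ge\ell$ is a power of two. There are sets $I,J$, whose sizes are powers of two between $2^{\lambda\ell}$ and $2^{\lambda^{14}\ell}$, with the following property.

Index $n$ rows by $(i,i')\in I\times I'$ and $n$ columns by $(j,j')\in J\times J'$. Let $x_{ii'},y_{jj'}$ be vectors over $\mathbb Z_N$ of length at most $2^{\lambda\ell}$. Then their matrix of inner products is a sum over $\mathbb Z_N$ of at most $2^{\ell/\lambda}$ matrices of two kinds.

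- *Repeating.* The set $I\times J$ is partitioned into classes of a common size, which is a power of two and at least $2^{2\lambda\ell}$. The entry depends only on $i'$, $j'$ and the class of $(i,j)$.
- *Split.* The entry has the form $x'(i,j,i')\,y'(i,j,j')$.

Tables for all terms can be computed in time $\widetilde O\big(n^22^{-(\lambda-1)\ell}+n2^{O(\lambda^{14}\ell)}\big)$.

*Proof.* See Appendix B.4. ∎

**Step 3.** Tests with different moduli can all be expressed modulo $1$.

**Definition 3.1 (Encoding).** A $(D,\eta)$-encoding of $F\in\mathbb Z_M^{n\times n}$ consists of rational vectors $x_i\in[0,1)^D$ and integer vectors $y_j\in\{0,\dots,D\}^D$ such that every $\langle x_i,y_j\rangle-F_{ij}/M$ is within $\eta$ of an integer.

We divide the columns into consecutive *blocks* of size $2^\ell$.

**Lemma 3.4 (Multiplying Encodings).** Let $k$ be a large power of two, $\ell\ge k^{400}$ and $2\le M\le2^{\ell+1}$. Let $n$ be a power of two with $\log n\ge k^{400}\ell$. Suppose we are given $v\in\{0,1\}^n$ and $(2^{k^2\ell},2^{-4k\ell})$-encodings of at most $k-2$ matrices $F_t\in\mathbb Z_M^{n\times n}$. Then
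$$\sum_{j\in\mathcal B}v_j\prod_tF_t[i,j]\ \bmod M$$
can be computed for all rows $i$ and blocks $\mathcal B$ in time $\widetilde O(n^22^{-(1-2/k)\ell})$.

*Proof Sketch.* We decompose each encoding by Lemma 3.3 and reduce every term modulo $1$ separately. There are few terms, so their real sum is small. Multiplying $k$ such sums therefore keeps the noise under control. Lemma 3.2 evaluates the expanded product. See Appendix B.5. ∎

**Lemma 3.5 (Block Counts).** There is an absolute constant $C_0$ for which the following holds. Take vectors as in Theorem 3.1 and $v\in\{0,1\}^n$. Let $k\ge C_0\log^3(2c)$ and $n$ be powers of two with $\log n\ge k^{800}$, and put $\ell=\lfloor k^{-400}\log n\rfloor$. Then the counts $\sum_{j\in\mathcal B}\mathbb 1[\langle x_i,y_j\rangle=0]v_j$, for all $i$ and $\mathcal B$, can be computed deterministically in time $\widetilde O(n^22^{-(1-2/k)\ell})$.

*Proof.* See Appendix B.6, which also deduces Theorem 3.1. ∎

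**Theorem 3.2 (Main Result: Subquadratic LoRA Gradients at Every Fixed Precision).** There is an absolute constant $C$ and a randomized algorithm that, for every integer $b\ge2$, solves $\mathsf{ALoRAGC}_b$ in time
$$L^{2-1/b^{C}}\,\mathrm{poly}(d,w).$$

*Proof.* See Appendix B.7. ∎

**Corollary 3.1 (Nearest Neighbors).** Take $n$ queries and $n$ data points in $\{0,1\}^d$.

1. If $d\le c\log n$ with $c\ge2$, all nearest-neighbor Hamming distances can be computed deterministically in time $n^{2-1/\log^{O(1)}(2c)}\mathrm{poly}(c,\log n)$.
2. For any $d$ and $0<\varepsilon\le\frac12$, they can be $(1+\varepsilon)$-approximated in randomized time $n^{2-1/\log^{O(1)}(2/\varepsilon)}\mathrm{poly}(d,1/\varepsilon,\log n)$.

*Proof.* See Appendix D. ∎

## 4 General Case: LoRA Gradients with Exact Scores

Exact scores can take exponentially many values, so we cannot tabulate their histogram. We first extend the counting algorithm to long integers.

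**Lemma 4.1 (Long Integers).** Let $x_i,y_j\in\mathbb Z^d$ for $i,j\in[n]$, with entries of absolute value at most $2^w$, where $w\ge\max\{4,\log n\}$. Given $w$-bit weights, all sums $\sum_j\mathbb 1[\langle x_i,y_j\rangle=0]v_j$ can be computed in time $n^{2-1/\log^{O(1)}(dw)}\mathrm{poly}(d,w)$, with failure probability at most $2^{-dw}$.

*Proof.* See Appendix C.1. ∎

**Theorem 4.1 (Main Result: Exact Scores Without Norm Bounds).** There is an absolute constant $C$ and a randomized algorithm that solves $\mathsf{ALoRAGC}_\infty$ in time
$$L^{2-1/\log^{C}(dw)}\,\mathrm{poly}(d,w).$$
For $d,w\le\mathrm{polylog}(L)$, this is $L^{2-1/(\log\log L)^{O(1)}}$.

*Proof Sketch.* Lemma 4.1 locates each row maximum, one scale at a time. Near the maximum we replace the exponential by its Taylor polynomial. We evaluate the resulting sums modulo small primes, again by Lemma 4.1. See Appendix C.2. ∎

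**Remark 4.1.** Theorem 4.1 covers the whole regime that Hu et al. (2025) identify as hard. The net saving is superpolylogarithmic whenever $d,w\le2^{(\log L)^\gamma}$, for an absolute constant $\gamma>0$.

## 5 Precision-Based Phase Transition in Efficiency

We base the lower bound directly on the following hypothesis. It was originally derived from SETH (Williams, 2005), but a refutation of SETH is not known to refute it.

**Hypothesis 1 (Orthogonal Vectors, OVH).** For every $\delta>0$ there is $c$ such that no randomized $O(n^{2-\delta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, one vector from each set.

**Theorem 5.1 (Inefficiency Threshold).** Assume OVH. For every $\delta>0$ there is a constant $b$ such that no randomized algorithm solves $\mathsf{ALoRAGC}_b$ in time $O(L^{2-\delta})$. This holds for self-attention with $r=1$, $Y=0$, $d,w=O_\delta(\log L)$ and all inputs in $[-1,1]$.

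*Proof Sketch.* Rubinstein (2018) shows that approximate closest pair is hard under OVH. Its gap survives a small perturbation of the scores, and one entry of the gradient detects it. See Appendix D. ∎

**Remark 5.1.** Theorems 3.2 and 5.1 answer Question 1 for $d,w=L^{o(1)}$. Bounded precision admits truly subquadratic time at every norm. Under OVH, unbounded precision does not.

**Remark 5.2.** Exact attention contains Orthogonal Vectors: use the scores $4\lceil\ln L\rceil(\frac12-\langle x_i,y_j\rangle)$ in the construction of Appendix D. For $d\ge\log^2L$, the Orthogonal Vectors algorithm of Abboud, Williams and Yu (2015) saves $1/O(\log d)$ in the exponent. For $w=O(\log L)$, the saving in Theorem 4.1 is within a fixed power of this.

## 6 Discussion and Concluding Remarks

Large norms do not force quadratic time for LoRA gradients at any fixed score precision. Additional bits reduce the saving in the exponent only polynomially.

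**Remark 6.1 (Forward Pass, Cross-Attention and Datasets).** Both algorithms compute products $P_\Delta v$, so the same bounds hold for the forward pass. Definition 1.1 includes self-attention and cross-attention. A dataset is handled one sequence at a time.

**Limitations.** The constants are far too large for implementation, and we report no experiments. For finite $b$, the output is the gradient of a perturbed loss. It may be far from the unperturbed gradient when the instance is ill-conditioned. For exact scores we do not reach time $L^{2-\Omega(1)}$, which would refute OVH. The lower bound is conditional on OVH; the algorithms are unconditional.

**Impact Statement.** This work is theoretical, and we foresee no direct societal effects.

## References

- Abboud, Williams, Yu. More applications of the polynomial method to algorithm design. SODA 2015.
- Aggarwal. Unpredictability in fine-grained complexity. arXiv:2612.19657, 2026.
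- Alman, Chan, Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.
- Alman, Song. Fast attention requires bounded entries. NeurIPS 2023.
- Alman, Song. The fine-grained complexity of gradient computation for training large language models. NeurIPS 2024.
- Alman, Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- Alman, Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.
- Beigel, Tarui. On ACC. Computational Complexity, 1994.
- Brakerski. Fully homomorphic encryption without modulus switching from classical GapSVP. CRYPTO 2012.
- Bringmann, Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
- Chen, Williams. An equivalence class for orthogonal vectors. SODA 2019.
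- Cohn, Kleinberg, Szegedy, Umans. Group-theoretic algorithms for matrix multiplication. FOCS 2005.
- Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
- Gupta, Huang, Saha, Xu, Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- Haverbeck, Amo Alonso, Posada-Moreno, Trimpe, Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- J. Hu, Su, Kuo, Song, Liu. Computational limits of low-rank adaptation (LoRA) fine-tuning for transformer models. ICLR 2025.
- Huang, Chen. Softmax attention with any temperature in fixed dimension. arXiv:2611.06055, 2026.
- Jia, Sun, Jafar. Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval. IEEE Trans. Inf. Theory, 2019.
- Kushilevitz, Ostrovsky, Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
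- Nisan, Wigderson. Hardness vs randomness. JCSS, 1994.
- OpenAI. The exponential time hypothesis is false. Preprint, 2026.
- Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
- Schönhage. Partial and total matrix multiplication. SIAM J. Comput., 1981.
- Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

# Appendix

## A Related Works

**Fine-Grained Complexity of Attention.** Alman and Song (2023; 2024) and Hu et al. (2025) treat bounded entries by approximating the exponential with a polynomial. Gupta et al. (2025) allow any temperature in constant dimension, in time $\widetilde O(L^{2-1/d})$. Huang and Chen (2026) improve this to the known bounds for maximum inner product. Those savings are $\Theta(1/d)$. They are stronger than Theorem 4.1 for fixed $d$, but give no speedup once $d\ge\log L$. Haverbeck et al. (2026) prove hardness for approximating the unperturbed output, which is a different guarantee from Problem 1 with finite $b$.

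**The Polynomial Method.** Alman, Chan and Williams (2016) solve offline Hamming nearest neighbors in randomized time $n^{2-1/\widetilde O(\sqrt c)}$, and the approximate problem in time $n^{2-\widetilde\Omega(\varepsilon^{1/3})}$. Corollary 3.1 improves both as $c$ and $1/\varepsilon$ grow. Reductions that guess partial inner products, as in Lemma 4.1, appear in Chen and Williams (2019).

**Cancellation Algorithms.** Our lemmas develop ideas from the following works, although our proofs do not invoke their theorems.

- Alman and Vassilevska Williams (2026) recover entries of a thin matrix product from few stored values. Lemma 3.3 has the same aim, and its basic step generalizes an identity of Schönhage (1981). Our use of designs makes the repetition exponentially larger than the number of terms in a step, at polynomial cost in index length. Confining the interference to a few frequencies is inspired by private information retrieval (Jia, Sun and Jafar, 2019).
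- Lemma 3.2 follows the scheme of superposing terms and correcting the excess, due to Bringmann and Gorbachev (2026) and the hyperclique algorithms they build on, such as Fischer (2026). They reduce $k$ factors to $k-1$. We halve the number of factors, which keeps the loss polynomial in $k$.
- For fixed $\lambda$, Lemma 3.1 follows from the rectangular matrix multiplication bounds quoted in Bringmann and Gorbachev (2026, Theorem 2.2). We need $\lambda$ to grow, so we give a direct construction in the framework of Cohn et al. (2005).
- The encodings, bit decomposition and noise analysis in Lemma 3.4 are adapted from homomorphic encryption (Brakerski, 2012).

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.1

Write $P=P_\Delta$, $O=PV=(PX^{(V)})W_V$ and $R=O-Y$. The derivative of the loss with respect to score $(i,j)$ is $G_{ij}=P_{ij}\langle R_i,V_j-O_i\rangle$. Hence
$$\nabla_{W_Q}=\beta X^{(Q)\top}(GX^{(K)})W_K,\qquad \nabla_{W_K}=(GX^{(K)})^\top Q,\qquad \nabla_{W_V}=(PX^{(V)})^\top R .$$
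The adapter gradients are $\frac\alpha rB_\mu^\top\nabla_{W_\mu}$ and $\frac\alpha r\nabla_{W_\mu}A_\mu^\top$. For each column $g$ of $X^{(K)}$,
$$(Gg)_i=\sum_{a=1}^dR_{ia}\big(P(V_{\cdot a}\odot g)\big)_i-\langle R_i,O_i\rangle(Pg)_i .$$
So $d^2+2d$ products with $P$ suffice. Each output is a constant-degree polynomial with $\mathrm{poly}(Ld)$ terms, in quantities of magnitude $2^{O(w)}$. Accuracy $2^{-O(w)}$ in the products therefore gives accuracy $2^{-w}$ in the output. ∎

### B.2 Proof of Lemma 3.1

Put $m=\lambda^2$ and take a family $\mathcal S$ of $2^{m-2}$ sets from Lemma 2.2. Let $\mathcal H=\mathbb Z_{2u}^{u^2}$. For $\xi\in\mathcal H^m$, define
$$\phi_S(\xi)=(\langle\mathbf 1_S,\xi_1\rangle,\dots,\langle\mathbf 1_S,\xi_m\rangle)\in\mathbb Z_{2u}^m .$$
For $\sigma\in\{0,1\}^m$, write $\sigma S=(\sigma_1\mathbf 1_S,\dots,\sigma_m\mathbf 1_S)\in\mathcal H^m$. Then $\phi_S(\sigma S)=u\sigma$, and $\phi_{S'}(\sigma S)\in[0,m)^m$ for $S'\ne S$.

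**Labels.** Let $\Omega_S$ be the set of $\xi$ such that $\phi_S(\xi)\in[0,u)^m$ and $\phi_{S'}(\xi)\notin[-m,u+m)^m$ for all $S'\in\mathcal S\setminus\{S\}$.

For uniform $\xi$, the values $\phi_S(\xi)$ and $\phi_{S'}(\xi)$ are independent and uniform, because neither set contains the other. So $\Omega_S$ has density at least
$$2^{-m}\Big(1-2^{m-2}\cdot2^{-m}(1+2m/u)^m\Big)\ge2^{-m-1}.$$

A *label* is a tuple $\theta=(S,\xi,\xi',\mu)$ with $\xi,\xi'\in\Omega_S$, $\mu\in\mathcal H$ and $\langle\mathbf 1_S,\mu\rangle=0$. Let $\mathcal G=\mathcal H^{2m+1}$. There are at least $|\mathcal G|/(32u2^m)$ labels, and they can be listed in time $\widetilde O(|\mathcal G|)$. For $\sigma,\tau\in\{0,1\}^m$, define elements of $\mathcal G$ by
$$\begin{aligned}
\mathrm{in}(\theta,\tau)&=(\xi+\tau S,\ \xi',\ \mu),\\
\mathrm{mid}(S,\sigma,\tau)&=(-\tau S,\ \sigma S,\ \mathbf 1_S),\\
\mathrm{out}(\theta,\sigma)&=(\xi,\ \xi'+\sigma S,\ \mu+\mathbf 1_S).
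\end{aligned}$$

**Claim.** Let $\theta_j=(S_j,\xi^{(j)},\xi'^{(j)},\mu_j)$ for $j=1,2$. Then
$$\mathrm{in}(\theta_1,\tau')+\mathrm{mid}(S_3,\sigma,\tau)=\mathrm{out}(\theta_2,\sigma')$$
if and only if $\theta_1=\theta_2$, $S_3=S_1$, $\tau'=\tau$ and $\sigma'=\sigma$.

These conditions are clearly sufficient. For necessity, the first two components read
$$\xi^{(2)}=\xi^{(1)}+\tau'S_1-\tau S_3,\qquad \xi'^{(1)}=\xi'^{(2)}+\sigma'S_2-\sigma S_3 .$$
If $S_2\notin\{S_1,S_3\}$, the first equation gives $\phi_{S_2}(\xi^{(1)})\in[-m,u+m)^m$. This contradicts $\xi^{(1)}\in\Omega_{S_1}$. Likewise, the second equation gives $S_1\in\{S_2,S_3\}$. Together these force $S_1=S_2$.

Now pair the third component with $\mathbf 1_{S_1}$. We get $|S_1\cap S_3|\equiv u\pmod{2u}$, so $S_3=S_1$ and then $\mu_1=\mu_2$.

Finally, $\phi_{S_1}(\xi^{(2)})-\phi_{S_1}(\xi^{(1)})=u(\tau'-\tau)$, and both terms on the left lie in $[0,u)^m$. Hence $\tau'=\tau$ and $\xi^{(1)}=\xi^{(2)}$. The second component is handled in the same way. This proves the claim.

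**Algorithm.** Let $h=\lceil\ell/m\rceil\le2\ell/m$, and pad the matrix $E$ to order $2^{mh}$. Apply the three maps coordinatewise in $\mathcal G^h$, and assign one input vector $v_\theta$ to each $h$-tuple of labels. In the group ring of $\mathcal G^h$, multiply
$$\sum_{\theta,\tau}v_\theta[\tau]\cdot\mathrm{in}(\theta,\tau)\qquad\text{by}\qquad\sum_{S\in\mathcal S^h,\,\sigma,\,\tau}E[\sigma,\tau]\cdot\mathrm{mid}(S,\sigma,\tau).$$
By the claim, the coefficient of $\mathrm{out}(\theta,\sigma)$ is $(Ev_\theta)[\sigma]$.

A multidimensional fast Fourier transform with polylogarithmic precision, followed by rounding, computes this product exactly in time $\widetilde O(|\mathcal G|^h)$. We have $\log|\mathcal G|^h=O(\ell m^4\log m)\le\lambda^9\ell$, so the $N$ vectors fill at least one batch. Up to polylogarithmic factors, the cost per vector is
$$(32u2^m)^h\le2^{\ell+m}(256m^2)^{2\ell/m}\le2^{(1+1/\lambda)\ell}.\qquad∎$$

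### B.3 Proof of Lemma 3.2

Put $H=k^4\ell$, $h=\lceil\ell/k^2\rceil$ and $\Sigma=\{0,1\}^{k^{22}}$. After moving surplus bits into $Z_0$, we may assume $Z_t=\Sigma^H$ for $t\ge1$. We write $z_{t,\nu}$, with $\nu\in[H]$, for the digits of $z_t$.

**A set system.** Choose sets $T_{s,a}\subseteq[H]$, for $s\in[\log k]$ and $a\in[2^{k\ell}]$, such that
$$\Big|\bigcap_{s=1}^{\log k}\big(T_{s,a'_s}\setminus T_{s,a_s}\big)\Big|\ge h\qquad\text{whenever }a_s\ne a_s'\text{ for all }s.\tag{B.1}$$
For independent uniform sets, this size is binomial with mean $k^2\ell$. It falls below half its mean with probability at most $\exp(-k^2\ell/8)$. There are at most $2^{2k\ell\log k}$ conditions, so suitable sets exist. The method of conditional expectations finds them in time $2^{O(k\ell\log k)}\le|Z|$.

**Instances.** An instance of *depth* $s$ has a point set $Z_0'\times(\Sigma^H)^k$ and an order $D$, which is a power of two between $2^\ell$ and $2^{2^s\ell}$. Each point carries $k/2^s$ matrices $f_t(z)$ of order $D$ and one vector. The task is as in the lemma.

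We maintain the following invariant. Each position $(\sigma,\tau)$ has a known set
$$\Lambda(\sigma,\tau)=\bigcap_{j\le s}\big(T_{j,a_j'}\setminus T_{j,a_j}\big),\qquad a_j\neq a_j',$$
such that, for every $t$, the entry $f_t(z)[\sigma,\tau]$ ignores all digits $z_{t,\nu}$ with $\nu\in\Lambda(\sigma,\tau)$. The input is an instance of depth $0$, with $\Lambda=[H]$. The *weight* of an instance is its number of points times its order.

**Halving.** Take an instance of depth $s-1$ with $2k'$ factors. Split a coordinate $a\in[D]$ off $Z_0'$, and let $z$ range over the remaining coordinates. All levels together use at most $k\ell$ bits of $Z_0$, so this is possible.

Let $\pi_az$ be the point $(a,z)$ with the digits $z_{t,\nu}$ and $z_{t+k',\nu}$ exchanged, for all $t\le k'$ and $\nu\in T_{s,a}$. The map $(a,z)\mapsto\pi_az$ is a bijection. Suppressing $z$, put
$$F_a=\bigodot_{t\le k'}f_t(\pi_az),\qquad G_a=\bigodot_{t\le k'}f_{t+k'}(\pi_az),\qquad v_a=v(\pi_az).$$
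For $\nu\in\Lambda(\sigma,\tau)$ and $t\le k'$ we have:

- (i) $f_t(\pi_az)[\sigma,\tau]$ ignores $z_{t,\nu}$ if $\nu\notin T_{s,a}$.
- (ii) $f_{t+k'}(\pi_{a'}z)[\sigma,\tau]$ ignores $z_{t,\nu}$ if $\nu\in T_{s,a'}$.

We compute
$$\begin{aligned}
U[\sigma,\tau]&=\sum_{a'}G_{a'}[\sigma,\tau]\,v_{a'}[\tau],\\
R[a,\sigma]&=\sum_\tau F_a[\sigma,\tau]\,U[\sigma,\tau],\\
R'[a,\sigma]&=\sum_{a'\ne a}\sum_\tau F_a[\sigma,\tau]\,G_{a'}[\sigma,\tau]\,v_{a'}[\tau].
\end{aligned}$$
Then $R[a,\cdot]-R'[a,\cdot]=(F_a\odot G_a)v_a$, which is the required output at $\pi_az$. Each of the three computations consists of instances of depth $s$.

- For each fixed $\tau$, computing $U$ is an instance of order $D$ with positions $(\sigma,a')$. The invariant follows from (ii), using any $a\ne a'$.
- For each fixed $\sigma$, computing $R$ is an instance of order $D$ with positions $(a,\tau)$. The invariant follows from (i), using any $a'\ne a$.
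- Computing $R'$ is one instance of order $D^2$, with rows $(a,\sigma)$ and columns $(a',\tau)$. Its $t$-th factor has entries $\mathbb 1[a\ne a']\,f_t(\pi_az)[\sigma,\tau]\,f_{t+k'}(\pi_{a'}z)[\sigma,\tau]$. By (i) and (ii), the invariant holds with the set $\Lambda(\sigma,\tau)\cap(T_{s,a'}\setminus T_{s,a})$. Entries with $a=a'$ vanish, so any set of the required form serves for them.

The number of points has dropped by a factor $D$. Hence each of the three families has the same total weight as the original instance. At depth $\log k$ the total weight is $3^{\log k}|Z|2^\ell\le k^2|Z|2^\ell$. We do not store the new matrices. Each entry is a product of at most $k$ original entries and can be read in time $\widetilde O(1)$.

**One factor.** At depth $\log k$ a single factor remains. Assign each position to the set $\Theta$ of the first $h$ elements of $\Lambda(\sigma,\tau)$; these exist by (B.1). This writes the factor as a sum of at most
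$$\binom Hh\le(3k^6)^h\le2^{\ell/(4k)}$$
matrices $E_\Theta(z)$, where $E_\Theta$ ignores the digits $z_{1,\nu}$ with $\nu\in\Theta$.

So for each $\Theta$, the points fall into groups of size $|\Sigma|^h\ge2^{k^{20}\ell}$ that share one matrix. For each group we read this matrix, in time $\widetilde O(D^2)$, and apply Lemma 3.1 with $\lambda=4k^2$. Since $D\le2^{k\ell}$, the cost per point is $\widetilde O(D\,2^{\ell/(4k)})$.

Summing over $\Theta$ and over all instances gives $\widetilde O(k^2|Z|2^{\ell+\ell/(2k)})$. As $k=O(\log n)$, the lemma follows. ∎

### B.4 Proof of Lemma 3.3

Put $m=2\lambda^3$, $q=4m$ and $\omega=2^{2e/q}\in\mathbb Z_N$. Here $q$ is a power of two, $\omega^{q/2}=-1$, and $2$ is invertible. So Fourier inversion of order $q$ holds over $\mathbb Z_N$.

Take the family $\mathcal S$ of $2^m$ sets from Lemma 2.2, and let $\mathcal H=\mathbb Z_q^{u^2}$. Put $\mathcal K_0=\{0,\dots,m-1\}$ and $\mathcal K=\{m,\dots,3m-1\}$. For $\kappa\in\mathcal K$, let $\xi_{S,\kappa}$ be the indicator vector of the first $\kappa$ elements of $S$. Then
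$$\langle\xi_{S,\kappa},\mathbf 1_S\rangle=\kappa,\qquad\langle\xi_{S',\kappa},\mathbf 1_S\rangle\in\mathcal K_0\quad(S'\ne S).\tag{B.2}$$

**One step.** Take vectors $x_{S,z}$ and $y_{z'}$, indexed by $S\in\mathcal S$ and $z,z'\in\mathcal H$, whose length $D$ is divisible by $4m^2$. Cut each into $4m^2$ equal pieces, indexed by $(\kappa,\kappa')\in\mathcal K^2$. For $t,t'\in\mathbb Z_q$ and $p,p'\in\mathcal H$, define
$$\begin{aligned}
\hat x_{t}(p,p')&=\sum_{S',\kappa,\kappa'}x_{S',\,p-t\mathbf 1_{S'}}[\kappa,\kappa']\;\omega^{\langle\xi_{S',\kappa'},p'\rangle-\langle\xi_{S',\kappa},p\rangle},\\
\hat y_{t'}(p,p')&=\sum_{S',\kappa,\kappa'}y_{p'-t'\mathbf 1_{S'}}[\kappa,\kappa']\;\omega^{\langle\xi_{S',\kappa},p\rangle-\langle\xi_{S',\kappa'},p'\rangle}.
\end{aligned}$$
Fix $(S,z,z')$ and substitute $p=z+t\mathbf 1_S$ and $p'=z'+t'\mathbf 1_S$. Expand the results as functions of $(t,t')$:
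$$\hat x=\sum_{\kappa,\kappa'\in\mathbb Z_q}\tilde x[\kappa,\kappa']\,\omega^{\kappa't'-\kappa t},\qquad \hat y=\sum_{\kappa,\kappa'\in\mathbb Z_q}\tilde y[\kappa,\kappa']\,\omega^{\kappa t-\kappa't'}.$$

By (B.2), the terms with $S'=S$ contribute only at frequencies in $\mathcal K^2$. There they contribute $\zeta\,x_{S,z}[\kappa,\kappa']$ and $\zeta^{-1}y_{z'}[\kappa,\kappa']$, where $\zeta=\omega^{\langle\xi_{S,\kappa'},z'\rangle-\langle\xi_{S,\kappa},z\rangle}$.

A term of $\hat x$ with $S'\ne S$ depends on $t'$ only through its power of $\omega$. By (B.2), its frequencies lie in $\mathbb Z_q\times\mathcal K_0$. In the same way, such a term of $\hat y$ has frequencies in $\mathcal K_0\times\mathbb Z_q$.

Thus $\tilde x$ and $\tilde y$ can both be nonzero only on $\mathcal K^2\cup\mathcal K_0^2$. Orthogonality of characters gives
$$\langle x_{S,z},y_{z'}\rangle=\sum_{t,t'\in\mathbb Z_q}q^{-2}\langle\hat x_t,\hat y_{t'}\rangle(z+t\mathbf 1_S,\ z'+t'\mathbf 1_S)\;-\sum_{\kappa,\kappa'\in\mathcal K_0}\langle\tilde x[\kappa,\kappa'],\tilde y[\kappa,\kappa']\rangle.\tag{B.3}$$

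Call the first $q^2$ terms *shared*. Each is an inner product of length $D/(4m^2)$. Both of its vectors depend on $(S,z,z')$ only through $(z+t\mathbf 1_S,z'+t'\mathbf 1_S)$, and this map is exactly $2^m$-to-one. The last sum is a single inner product of length $D/4$. In every term, the left vector is linear in the $x$'s alone and the right vector is linear in the $y$'s alone.

**Iteration.** Let $I=(\mathcal S\times\mathcal H)^{\lambda\ell}$ and $J=\mathcal H^{\lambda\ell}$. Pad the vectors to length $2^{\lambda\ell}$. In round $s$, apply (B.3) to each active term in the $s$-th coordinates of $I$ and $J$, with all other coordinates fixed.

After round $s$, each left vector depends only on the row index and the first $s$ coordinates of $J$. Each right vector depends only on the column index and the first $s$ coordinates of $I$. So (B.3) applies again in round $s+1$. If the vectors of a term are constant on the classes created in an earlier round, so are the vectors derived from them.

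Put $h=\lceil\ell/\lambda^2\rceil$. We stop expanding a term in either of two cases.

- It has been a shared term in $h$ rounds. It is then repeating, with classes of size $2^{mh}\ge2^{2\lambda\ell}$.
- Its length is at most $4m^2$. It is then a sum of at most $4m^2$ split terms.

Each round divides the length by a power of two that is at least $4$, so $\lambda\ell$ rounds suffice. A stopped term is determined by the rounds in which it was shared, of which there are at most $h$, and by its pairs $(t,t')$ in those rounds. The final number of terms is therefore at most
$$4m^2(3\lambda^3q^2)^h=\lambda^{O(\ell/\lambda^2)}\le2^{\ell/\lambda}.$$

Computing all vectors directly takes $n2^{O(\lambda^{14}\ell)}$ ring operations. A repeating term needs at most $n^22^{-2\lambda\ell}$ inner products, each of length at most $2^{\lambda\ell}$. This gives the stated time. ∎

### B.5 Proof of Lemma 3.4

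Add all-ones matrices, encoded by the scalars $1/M$ and $1$, so that there are exactly $k-2$ factors. Put $\lambda=k^{26}$ and $\eta=2^{-4k\ell}$. Let $N=2^e+1$, where $e\in[3k^2\ell,6k^2\ell]$ is a power of two. With $I,J$ from Lemma 3.3, write rows and columns as
$$(\sigma,i_1,\dots,i_{k-2},i_*,i_0)\qquad\text{and}\qquad(\tau,j_1,\dots,j_{k-2},j_*,j_0).$$
Here $\sigma$ and $\tau$ have $\ell$ bits, and $\tau$ is the position within a block. Also $i_t\in I$ and $j_t\in J$, and each of $i_*,j_*,i_0,j_0$ has at least $\lambda\ell$ bits. This fits because $\log n\ge k^{400}\ell$.

**Small lifts.** Let $x_i,y_j$ encode $F_t$, and let $\bar x_i$ be $Nx_i$ rounded to an integer vector. Rounding changes $\langle x_i,y_j\rangle$ by at most $2^{2k^2\ell}/N\le\eta$. Apply Lemma 3.3 to $\langle\bar x_i,y_j\rangle\bmod N$, using the coordinates $(i_t,j_t)$.

Represent each repeating term by integers in $[0,N)$. For a split term $x'y'$, write $y'=\sum_{a=0}^e2^ay'_a$ in binary. Replace the term by the $e+1$ integer split terms $(2^ax'\bmod N)\,y'_a$, which also lie in $[0,N)$.

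There are now at most $T=(e+1)2^{\ell/\lambda}\le2^{\ell/k^2}$ terms. Let $\Theta_t$ be their sum over the integers. Then $0\le\Theta_t<TN$ and $\Theta_t[i,j]\equiv\langle\bar x_i,y_j\rangle\pmod N$. Hence $M\Theta_t[i,j]/N$ is within $2M\eta$ of an integer $\Phi_t[i,j]\equiv F_t[i,j]\pmod M$. Both numbers have absolute value at most $MT+1\le2^{2\ell}$.

Replacing one factor at a time gives
$$\Big|\Big(\frac MN\Big)^{k-2}\sum_{j\in\mathcal B}v_j\prod_t\Theta_t[i,j]-\sum_{j\in\mathcal B}v_j\prod_t\Phi_t[i,j]\Big|\le2^\ell\cdot k\cdot2M\eta\cdot2^{2\ell(k-3)}<\frac12 .$$
So it suffices to compute the integers $\sum_{j\in\mathcal B}v_j\prod_t\Theta_t[i,j]$. We then rescale, round and reduce modulo $M$.

**Summation.** Expand $\prod_t\Theta_t$ into at most $T^k\le2^{\ell/k}$ products, each with one term for every $t$. We cast each product as an instance of Lemma 3.2. Matrix positions are $(\sigma,\tau)$, and a point $z$ consists of all the other row and column coordinates.

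- If the $t$-th term is repeating, write $(i_t,j_t)$ as a class and a position within that class. Let $z_t$ be this position and let $f_t$ be the term.
- If the $t$-th term is split, let $z_t=(i_t,j_t)$ and let $f_t$ be all ones.
- Let $f_{k-1}$ be the product of the left halves of all split terms. It ignores $z_{k-1}=j_*$.
- Let $f_k$ be the product of their right halves. It ignores $z_k=i_*$.

The remaining coordinates form $z_0$, and $v(z)$ is the restriction of $v$ to the block named by $z$. Since $|Z|=n^22^{-2\ell}$, each product costs $\widetilde O(n^22^{-(1-1/k)\ell})$. Adding the results over all products gives the stated bound. The tables of Lemma 3.3 cost less. ∎

### B.6 Proofs of Lemma 3.5 and Theorem 3.1

*Proof of Lemma 3.5.* Put $\varrho=\lceil\log(2ck^{400})\rceil$, so that $c\log n\le2^\varrho\ell$. For large $C_0$ we have $32\varrho^3\le k$. The first $\varrho$ primes are at most $\varrho^2$, and their product $\pi$ is at least $2^\varrho$. Fix a prime $M\in(2^\ell,2^{\ell+1}]$.

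Let $s=\langle x_i,y_j\rangle$. If $\pi\mid s$, then $s=a\pi$ with $|a|\le\ell$. Therefore, in $\mathbb Z_M$,
$$\mathbb 1[s=0]=\prod_{p\mid\pi}\mathbb 1[p\mid s]\;\cdot\prod_{0<|a|\le\ell}\Big(1-\frac s{a\pi}\Big).\tag{B.4}$$
We treat the last product as one factor. This gives $\varrho+1\le k-2$ factors, and we encode each of them.

Put $g=8\varrho^2k\ell$. An integer polynomial of degree at most $g$ in $s$ has the form $\sum_{|\gamma|\le g}c_\gamma x_i^\gamma y_j^\gamma$. This is an inner product of length
$$\binom{d+g}g\le\big(3(1+d/g)\big)^g\le2^{(\varrho+3)g}\le2^{k^2\ell}.$$

For a prime $p\mid\pi$, take $e=4k\ell$. By Lemma 2.3 and Fermat's little theorem,
$$\mathbb 1[p\mid s]\equiv\Pi_e(1-s^{p-1})\pmod{p^e},$$
and the right side has degree at most $g$ in $s$. Write it as an inner product, and reduce the right vector modulo $p^e\le2^{k^2\ell}$. Multiply the left vector by $\lfloor p^e/M\rfloor/p^e$ and reduce it modulo $1$. This encodes $\mathbb 1[p\mid s]$ with noise at most $p^{-e}\le2^{-4k\ell}$.

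The last factor of (B.4) is a polynomial of degree $2\ell$ over $\mathbb Z_M$. Write it as an inner product, reduce both vectors modulo $M$, and divide the left one by $M$. This is an encoding without noise.

All encodings are built in time $O(n^{3/2})$. Lemma 3.4 gives the block counts modulo $M$. Each count is at most $2^\ell<M$, so it is determined. ∎

*Proof of Theorem 3.1.* For each $s$, append the coordinate $-s$ to every $x_i$ and the coordinate $1$ to every $y_j$. This at most doubles $c$. Pad $n$ to a power of two, and split the weights by sign and by binary digit.

Take the least $k$ allowed by Lemma 3.5, so that $k=O(\log^3(2c))$. If $\log n\ge k^{800}$, add up the block counts from that lemma. Otherwise $n^{1/k^{800}}\le2$, and direct computation meets the bound. ∎

### B.7 Proof of Theorem 3.2

Put $\delta=2^{-b-4}$. For $Q_i\ne0$, let $\rho_i$ be the power of two with $\|Q_i\|\le\rho_i<2\|Q_i\|$, and put $\hat Q_i=Q_i/\rho_i$. For $Q_i=0$, put $\rho_i=0$ and $\hat Q_i=0$. Define $\rho_j'$ and $\hat K_j$ in the same way.

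Draw a random sign matrix $\Phi$ with $d'=O(\delta^{-2}\log L)$ rows. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/L$, the map $\Phi/\sqrt{d'}$ changes all inner products and squared norms of these $2L$ vectors by at most $\delta$.

Let $x_i$ and $y_j$ be the nearest integer vectors to $\Phi\hat Q_i/\delta$ and $\Phi\hat K_j/\delta$. Then $\|\delta x_i-\Phi\hat Q_i\|\le\delta\sqrt{d'}/2$, and similarly for $y_j$. Hence
$$\big|\delta^2\langle x_i,y_j\rangle/d'-\langle\hat Q_i,\hat K_j\rangle\big|\le3\delta .$$
Define $\Delta$ by
$$\langle Q_i,K_j\rangle+\Delta_{ij}=\rho_i\rho_j'\,\delta^2\langle x_i,y_j\rangle/d' .$$
Then $|\Delta_{ij}|\le12\delta\|Q_i\|\|K_j\|$, as Problem 1 requires. We keep this one $\Delta$ throughout.

The vectors $x_i,y_j$ satisfy the hypotheses of Theorem 3.1 with $c=2^{O(b)}$. Within row $i$, the perturbed score depends only on the pair $(\rho_j',\langle x_i,y_j\rangle)$, and $\rho'_j$ takes $O(w)$ values.

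For each value of $\rho'_j$, set the weights of all other keys to zero. Apply Theorem 3.1 once with unit weights and once with the weights $v_j$. This gives the size and the total value of each of the $O(cw\log L)$ score classes in every row. Subtract the largest score of a nonempty class, and evaluate one exponential per nonempty class. This yields $P_\Delta v$ to accuracy $2^{-O(w)}$, and Lemma 2.1 yields the gradients.

The total time is $L^{2-1/b^{C'}}2^{O(b)}\mathrm{poly}(d,w)$ for an absolute constant $C'$. Take $C$ sufficiently larger than $C'$. If $\log L\ge b^C$, the factor $2^{O(b)}$ is absorbed by replacing $C'$ with $C$. Otherwise $L^{1/b^C}\le2$, and direct computation meets the bound. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

As before, assume that $n$ is a power of two and $v\in\{0,1\}^n$. Put $c_0=dw$ and $c=2c_0^3$. Let $k$ be the least power of two that is allowed by Lemma 3.5 and is at least $72\log c_0$. If $\log n<k^{800}$, compute directly. Otherwise take $\ell$ from that lemma and put $g=\lfloor\ell/(9\log c_0)\rfloor$.

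**Testing divisibility.** Draw a uniformly random prime $p\in[2^{2g-1},2^{2g}]$. Reduce all entries modulo $p$ and write them in binary, so that
$$x_i\equiv\sum_{a<2g}2^ax_i^{(a)},\qquad y_j\equiv\sum_{a<2g}2^ay_j^{(a)}\pmod p .$$
For $0\le t<4g$, let $s_t=\sum_{a+a'=t}\langle x_i^{(a)},y_j^{(a')}\rangle$. This lies in $[0,c_0]$. Let $\Gamma$ be the set of $\gamma\in\{0,\dots,c_0\}^{4g}$ with $p\mid\sum_t2^t\gamma_t$. Then
$$\mathbb 1\big[p\mid\langle x_i,y_j\rangle\big]=\sum_{\gamma\in\Gamma}\mathbb 1\Big[\sum_t(s_t-\gamma_t)^2=0\Big].$$

The sum of squares is a quadratic polynomial in the at most $c_0$ bits of $x_i\bmod p$. Its coefficients depend on $(j,\gamma)$. So it is the inner product of a vector for $i$ with a vector for $(j,\gamma)$. The dimension, the entries and the value are all at most $c$ in absolute value.

**Counting.** Divide the original columns into groups of $2^g$. Each group gives at most $2^g(c_0+1)^{4g}\le2^\ell$ new columns $(j,\gamma)$, each with weight $v_j$. Pad them to one block with zero columns of weight zero.

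There are $n2^{\ell-g}$ new columns, so $2^{\ell-g}$ calls to Lemma 3.5 cover them. For each row and group, we obtain the number of $j$ with $v_j=1$ and $p\mid\langle x_i,y_j\rangle$. The time is
$$\widetilde O(n^22^{-g+2\ell/k})\le\widetilde O(n^22^{-g/2}),\qquad\text{where } g=\frac{\log n}{\log^{O(1)}(dw)} .$$

**Removing false positives.** A nonzero inner product has $O(c_0)$ prime factors, and $p$ is drawn from $\Omega(4^g/g)$ primes. So a given count is too large with probability $O(c_0g2^{-g})\le1/4$. It is never too small.

Repeat $2dw$ times and keep the minimum for each row and group. Since $n\le2^w$, all minima are correct except with probability $n^24^{-2dw}\le2^{-dw}$. Finally, sum over the groups. ∎

### C.2 Proof of Theorem 4.1

Increase $w$ by a constant factor, so that $Q$, $K$ and the vectors of Lemma 2.1 consist of $w$-bit numbers. It then suffices to compute $P_0v$ within $2^{-w}$. Write $s_{ij}=\langle Q_i,K_j\rangle$.

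Lemma 4.1 can test an inner product against a target that depends on the row, by appending one coordinate. We make $\mathrm{poly}(d,w)$ calls to it. We repeat each call $O(w)$ times and take the majority, so that the total failure probability is at most $1/L$.

**Row maxima.** Expand the entries of $K_j$ in signed binary digits. Then $s_{ij}=\langle Q_i',y_j\rangle$, where $y_j\in\{0,\pm1\}^{m}$, $m=d(2w+1)$ and $\|Q_i'\|_\infty\le2^{2w}$. For $h\ge0$, define
$$s^{(h)}_{ij}=\langle\lfloor2^{-h}Q_i'\rfloor,y_j\rangle,\qquad\mu_i^{(h)}=\max_js_{ij}^{(h)} .$$
We have $|\mu_i^{(2w+1)}|\le m$. We also have $|\mu_i^{(h)}-2\mu_i^{(h+1)}|\le m$, because $\lfloor z\rfloor-2\lfloor z/2\rfloor\in\{0,1\}$.

Going down from $h=2w+1$ to $h=0$, each row therefore has $2m+1$ candidates for its maximum at each scale. We test them with $2m+1$ calls per scale, using unit weights. This gives $\mu_i=\mu_i^{(0)}$ for all $i$.

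**Polynomial approximation.** Put $z_{ij}=s_{ij}-\mu_i$. Since $|s_{ij}-s_{ij}^{(0)}|\le m$, we have $z_{ij}\le m$ and $\sum_j\exp(z_{ij})\ge\exp(-m)$. Also $L\le2^w$ and $|v_j|\le2^w$. So changing each $\exp(z_{ij})$ by at most $\exp(-m)2^{-4w}$ changes
$$(P_0v)_i=\frac{\sum_j\exp(z_{ij})v_j}{\sum_j\exp(z_{ij})}$$
by at most $2^{-w}$.

Put $U=2m+4w$. If $s_{ij}^{(0)}<\mu_i-U$, then $z_{ij}\le-m-4w$, and we replace $\exp(z_{ij})$ by $0$. Call the other pairs *kept*. They satisfy $|z_{ij}|\le U+m$. For them we replace the exponential by its Taylor polynomial of degree $O(m)$, which has the required accuracy.

The number $\bar z_{ij}=2^{2w}z_{ij}$ is an integer inner product of dimension $d+1$. After clearing denominators, it remains to compute sums
$$\sum_{j:\ (i,j)\text{ kept}}E(\bar z_{ij})\,\bar v_j ,\tag{C.1}$$
where $E$ is an integer polynomial and $\bar v$ is either $2^wv$ or the all-ones vector. These sums have $\mathrm{poly}(d,w)$ bits.

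**Chinese remaindering.** It suffices to find (C.1) modulo each prime $p\le\mathrm{poly}(d,w)$. Reduce the two vectors that define $\bar z_{ij}$ modulo $p$, and let $t_{ij}$ be their inner product over the integers. Then $t_{ij}\equiv\bar z_{ij}\pmod p$ and $0\le t_{ij}<R$, where $R=(d+1)p^2$.

For integers $0\le a\le U$ and $0\le t<R$, the two conditions $s_{ij}^{(0)}=\mu_i-a$ and $t_{ij}=t$ are together equivalent to
$$R\,(s_{ij}^{(0)}-\mu_i+a)+(t_{ij}-t)=0 .$$
This is one inner product equation of dimension $O(dw)$ with $O(w)$-bit entries. Lemma 4.1 gives the total weight of its solutions in each row. Multiplying by $E(t)$ and summing over $(a,t)$ gives (C.1) modulo $p$. ∎

## D Proofs of Theorem 5.1 and Corollary 3.1

We use two known results.

**Lemma D.1 (Rubinstein, 2018).** Assume OVH. For every $\delta>0$ there is $\varepsilon\in(0,1)$ with the following property. Given two sets of $n$ vectors in $\{0,1\}^{O_\delta(\log n)}$, the least Hamming distance between the sets cannot be $(1+\varepsilon)$-approximated in time $O(n^{2-\delta})$.

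**Lemma D.2 (after Kushilevitz, Ostrovsky and Rabani, 2000).** Let $\rho\ge1$ and $0<\varepsilon\le1$. Let $d'\ge C\varepsilon^{-2}\log n$ for a large constant $C$. There are $\theta\in(0,1)$ and a random map from bit vectors to $\{\pm1\}^{d'}$ such that, with probability $1-n^{-2}$, the images $x,y$ of any two of $2n$ given points satisfy:

- $\langle x,y\rangle\ge(\theta+\varepsilon/20)d'$ if the points are at distance at most $\rho$;
- $\langle x,y\rangle\le(\theta-\varepsilon/20)d'$ if the points are at distance at least $(1+\varepsilon)\rho$.

*Proof.* Each output coordinate is the $\pm1$ parity of an independent random set, which contains each input coordinate with probability $(1-\exp(-1/\rho))/2$. For points at distance $t$, the expected product of the outputs is $\exp(-t/\rho)$. We have $\exp(-1)-\exp(-1-\varepsilon)\ge\varepsilon/5$. Take a dyadic $\theta$ within $\varepsilon/100$ of the midpoint of these two values, and apply Hoeffding's inequality. ∎

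*Proof of Corollary 3.1.* For sign vectors, the Hamming distance is $(d-\langle x,y\rangle)/2$. So part 1 is Theorem 3.1 with unit weights.

For part 2, detect distance zero by sorting. For each $\rho\in[d]$, apply Lemma D.2 and then Theorem 3.1 with $c=O(\varepsilon^{-2})$. For each remaining query, output the least $\rho$ at which some inner product exceeds $\theta d'$. Its true distance lies in $[\rho,(1+\varepsilon)\rho]$. ∎

*Proof of Theorem 5.1.* Take $\varepsilon$ from Lemma D.1 for $\delta/2$, and let $b=\lceil\log(80/\varepsilon)\rceil$. It suffices to distinguish, for each of $O(\log n)$ radii $\rho$, between a least distance at most $\rho$ and one at least $(1+\varepsilon)\rho$.

Put $L=n+1$. Map the two sets to sign vectors $x_i$ and $y_j$ by Lemma D.2, with $80\varepsilon^{-1}\ln L\le d'=O_\delta(\log L)$.

Let $d=2d'+1$. All three input matrices equal $X$, whose $i$-th row is $(x_i,y_i,1)$ for $i\le n$ and whose last row is zero. Set $\alpha=\beta=r=1$ and $Y=0$, and let the query and key adapters vanish. Choose $W_Q^\star$ and $W_K^\star$, with entries in $[-1,1]$, so that
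$$Q_i=(x_i,\mathbf 1,0),\qquad K_j=(y_j,-\theta\mathbf 1,0)\qquad(i,j\le n).$$
Then $\langle Q_i,K_j\rangle=\langle x_i,y_j\rangle-\theta d'$. Every admissible $\Delta$ has $|\Delta_{ij}|\le2^{1-b}d'\le\varepsilon d'/40$, and it vanishes on the last row and column. So a close pair has perturbed score at least $2\ln L$, and a far pair has perturbed score at most $-2\ln L$. The last key has score $0$.

Let $W_V^\star=0$, $B_V=e_d$ and $A_V=e_1^\top$. With $v=(1,\dots,1,0)^\top$,
$$\frac{\partial\mathcal L_\Delta}{\partial A_V[1,1]}=\|P_\Delta v\|^2=\Big(\frac nL\Big)^2+\sum_{i\le n}(P_\Delta v)_i^2 .$$
If a close pair exists, the last sum is at least $(1-L^{-2})^2$. If all pairs are far, it is at most $1/L$. So one gradient entry, known within $1/4$, separates the two cases.

An $O(L^{2-\delta})$-time algorithm for $\mathsf{ALoRAGC}_b$ would thus approximate the least distance in time $\widetilde O(n^{2-\delta})$. This contradicts Lemma D.1. ∎
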